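# Hayek Machines Provably Learn: Regret Bounds for Reinforcement Learning by Auction

Claude

*Autonomous unpublished manuscript*

## Abstract

In Holland's bucket brigade and Baum's Hayek machine, rules bid for the right to act, each winner pays its predecessor, and bidders that lose money drop out. Existing theory for these economies describes their equilibria, or bounds regret after assuming that the bids converge. We give a Hayek machine that provably learns its bids. With $N$ overlapping rules and horizon $H$, it runs in polynomial time and has regret $\widetilde O(HN^{3/2}\sqrt T)$ over $T$ episodes against the highest prices that the rules can sustain. This holds in every MDP, whatever its number of states and actions. As a consequence, if $Q^*$ is within $\epsilon$ of a max-plus linear function of $d$ features, the regret against the optimal policy is $\widetilde O(H^{5/2}d^{3/2}\sqrt T)+2H\epsilon T$. We also show that the term $2H\epsilon T$ cannot be improved, and that the minimax regret for learning bids is $\widetilde\Theta(\min\{N^{1/3}T^{2/3},N\sqrt T\})$ for $T\ge N\ge4$.

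## 1 Introduction

One of the oldest proposals for credit assignment in reinforcement learning (RL) is to run an economy (Holland, 1985; Baum, 1999). At each step, control of the environment is auctioned among simple rules. The winner pays its bid to the previous winner, acts, collects the reward, and sells control in turn. This design has been applied to planning problems (Baum and Durdanovic, 2000), partially observed environments (Kwee et al., 2001), and recently to large multi-agent systems (Qi et al., 2026).

Little has been proved about how such economies learn. Chang et al. (2020) showed that a second-price variant has an equilibrium implementing the optimal policy, but gave no guarantee of reaching it. Qi et al. (2026, Theorem 3) proved $O(\sqrt T)$ regret under the hypothesis that every eligible bid in episode $t$ is already within $O(t^{-1/2})$ of the optimal action value. The difficulty lies in making the bids accurate. A rule's income depends on the bids after it, while the states it is offered depend on the bids before it. This leaves the following question.

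> *Can an economy of overlapping rules learn its bids from scratch, in polynomial time and with $\sqrt T$ regret, in an environment of arbitrary size?*

We show that it can. The auction needs no change. What is needed is a suitable rule for admitting new bidders.

### 1.1 Our Contributions

**The Benchmark.** We are given $N$ rules. Each belongs to one level $h$, and $\mathcal I_h\ne\emptyset$ is the set of rules at that level. A rule meant for all levels is listed once per level. Rule $i$ proposes an action $a_i(s)$ and has a match score $\phi_i(s)\in[-1,0]$. At *strength* $z\in[0,1]$, it bids
$$b_i(s,z)=[z+\phi_i(s)]_+ .$$
A classical condition–action rule has $\phi_i=0$ where its condition holds and $\phi_i=-1$ elsewhere. Conditions may overlap arbitrarily.

A *profile* $\theta\in[0,1]^N$ gives each state $s$ at level $h$ the *price* $V_\theta(s)=\max_{i\in\mathcal I_h}b_i(s,\theta_i)$. After the last level, $V_\theta=0$. The profile is *sound* if no rule would lose money in expectation:
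$$b_i(s,\theta_i)\le \mathbb E\big[r+V_\theta(s')\mid s,a_i(s)\big]\quad\text{for every rule } i\text{ and every state } s\text{ at its level.}\tag{1}$$
There is always a coordinatewise greatest sound profile $\theta^*$ (Section 2). If episode $t$ starts at $s_1^t$ and has total reward $R_t$, we define
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(V_{\theta^*}(s_1^t)-R_t\big).$$

Our bounds on $\mathrm{Reg}(T)$ need no assumption relating the rules to the MDP. To compare with the optimal policy, we use the following one.

**Assumption 1.1.** There is a profile $\vartheta$ such that $b_i(s,\vartheta_i)\le Q^*(s,a_i(s))+\epsilon$ and $V_\vartheta(s)\ge V^*(s)-\epsilon$ for all states $s$ and all rules $i$ at the level of $s$.

Under this assumption, $V_{\theta^*}\ge V^*-2H\epsilon$ (Lemma 4.5). No single rule has to be competent everywhere, and most rules may be useless. Throughout, $T\ge2$, $\delta\in(0,1)$, $\iota=2+\ln(NT/\delta)$ and $L=\lceil\log_2T\rceil$.

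**The Fixed-Population Approach.** The simplest machine creates one bidder for each rule and each strength on a grid, and lets the overbidders go bankrupt.

**Theorem 1.2.** *There is a Hayek machine with a fixed population such that, with probability at least $1-\delta$, $\mathrm{Reg}(T)\le 3(N\iota)^{1/3}(HT)^{2/3}$.*

The exponent $2/3$ comes from the grid. At spacing $w$, each rule has $1/w$ bidders, and each bidder needs capital of order $1/w$ to survive noise. Rounding costs a further $O(HwT)$.

**Entry at Low-Water Marks.** To do better, we must fund fine grids only near $\theta^*$. Binary search on each strength is unreliable, because a correct bidder can go bankrupt when its successors underbid. Our machine works at several time scales. In each block of episodes, every rule records the lowest strength to which it fell. New bidders enter just above the few lowest marks on record. We show that only a few marks can be misleading.

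**Theorem 1.3 (Main result).** *Algorithm 1 is a Hayek machine with $O(HN^2L^2)$ bidders at any time. With probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\le 1+5L(L+1)\,HN^{3/2}\sqrt{\iota T}.$$

Entry is local: each rule uses only its own marks and the episode counter.

**The Hardness Results.** Section 3 shows that the loss $2H\epsilon$ per episode is unavoidable, and that every algorithm has regret $\Omega(\min\{N^{1/3}T^{2/3},N\sqrt T\})$. The second branch is attained if we allow a central planner and exponential time.

**Theorem 1.4.** *There is an algorithm such that, with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\le 1+(3+\ln T)\sqrt{32NT\big(N\ln(HT+1)+\ln(1/\delta)\big)}.$$

Thus the minimax regret is determined up to logarithms for $T\ge N^4$, and up to logarithms and a factor $H^{2/3}$ for $N\le T\le N^4$. The $\widetilde\Theta$ in the abstract is meant in this sense. Theorem 1.3 has the optimal exponent of $T$, but exceeds the minimax rate for large $T$ by a factor $\widetilde O(H\sqrt N)$. We do not close this gap.

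### 1.2 Related Work

Sudhir and Tran-Thanh (2025) review market-based RL. Oesterheld et al. (2023) analyze a first-price auction among hypotheses that receive allowances, with asymptotic guarantees for immediate rewards. To our knowledge, Theorems 1.2 and 1.3 are the first regret bounds for a multi-step auction economy that do not assume convergence of its bids.

When the rules form a partition on which $Q^*$ is nearly constant, our setting becomes state aggregation. There Dong et al. (2019) obtain $\sqrt T$ regret with square-root dependence on the number of cells. Theorem 3.2 rules out that dependence for general rules. Max-plus approximation has been used for planning and control (Akian et al., 2008; Bach, 2019), but we know of no earlier online guarantee under max-plus realizability alone. Ordinary linear realizability of $Q^*$ can require exponentially many samples (Weisz et al., 2021).

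Du, Yang and Wang (2024) keep a finite set of candidate value functions at each level. They choose from it optimistically and discard a chosen candidate only when its Bellman error is too large in one direction. This keeps the approximation error additive in $H$. The backward induction in Theorem 1.2 is a statewise form of their argument, and Theorem 3.1 adapts their sample-free hard instance. Their sample bound is linear in the number of candidates, which here would be exponential in the number of rules per level.

A similar gap between $T^{2/3}$ and $\sqrt T$ arises in tabular games with an unobserved opponent (Tian et al., 2021). Appel and Kosoy (2025) and Liu et al. (2026) obtain $\sqrt T$ bounds for versions of that problem by weighting exponentially many hypotheses. Theorem 1.4 is of this kind. It also uses the optimism bonus of Zhang (2022) and the assignment prices of Shapley and Shubik (1971). Restarting at several time scales is familiar from nonstationary learning (Wei and Luo, 2021).

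## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$. The notation $\widetilde O$ hides logarithmic factors.

### 2.1 Reinforcement Learning

The MDP has disjoint countable levels $\mathcal S_1,\dots,\mathcal S_H$, a terminal state, and a finite action set. An action at a state of level $h$ produces a random reward $r\ge0$ and a random state $s'$ at the next level. The total reward of an episode is at most $1$. We write $Q^*$ and $V^*$ for the optimal value functions. The initial state of each episode is chosen by an adversary who sees the past. The learner knows $T$ and the rules, but not the MDP.

**Sound Profiles.** Prices are nondecreasing in the profile. For $s\in\mathcal S_h$,
$$V_\theta(s)-V_{\theta'}(s)\le\max_{i\in\mathcal I_h}[\theta_i-\theta_i']_+ .\tag{2}$$
A zero bid always satisfies (1), so the zero profile is sound. Let $\theta_i^*$ be the supremum of $\theta_i$ over sound profiles. Every sound $\theta$ satisfies $b_i(s,\theta_i)\le\mathbb E[r+V_{\theta^*}(s')\mid s,a_i(s)]$. Taking the supremum shows that $\theta^*$ is sound.

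By telescoping (1), following the highest bidder of a sound profile earns at least $V_\theta(s_1)$ in expectation. Soundness cannot be dropped from the benchmark. With a left rule and a right rule at each level of a binary tree, every leaf is reached by some profile, and finding a single rewarding leaf takes $\Omega(2^H)$ episodes.

### 2.2 Hayek Machines

A *bidder* consists of a rule, a fixed strength, and a wealth. Each rule has a permanent bidder of strength $0$ and initial wealth $0$, which always counts as *solvent*. Any other bidder is solvent in an episode if it starts that episode with wealth at least $1$.

At step $h$, the solvent bidders of the rules in $\mathcal I_h$ submit their bids. A highest bidder wins, with ties broken arbitrarily. It pays its bid to the previous winner, or to the bank if $h=1$. It then plays its rule's action and keeps the reward. A bidder pays at most $1$ per episode, so wealth never becomes negative.

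Between episodes, an *entry rule* may retire bidders and create new ones. The *capital* $C$ is the total initial wealth of all bidders ever created.

Let $\theta_i^t$ be the largest strength of a solvent bidder of rule $i$ in episode $t$. The winning bid at state $s$ is then $V_{\theta^t}(s)$. Define the *shortfalls*
$$u_h^t=\max_{i\in\mathcal I_h}[\theta_i^*-\theta_i^t]_+,\qquad u_{H+1}^t=0,\qquad u^t=\max_hu_h^t .$$
They are determined before episode $t$ begins, and are used only in the analysis.

## 3 Hardness Results

Both results hold for all learning algorithms, whether or not they run auctions.

### 3.1 Warmup: The Approximation Term

**Theorem 3.1.** *Let $2H\epsilon\le1$ and $A\ge2$. For every algorithm there is an instance with $A$ actions and one rule per level that satisfies Assumption 1.1 and has*
$$\mathbb E\sum_{t=1}^T\big(V^*(s_1^t)-R_t\big)\ge 2H\epsilon T(1-1/A).$$

**The Hard Instance.** Episode $t$ visits the states $(t,1),\dots,(t,H)$ whatever the actions. At each state, one independently and uniformly chosen action pays $2\epsilon$, and the others pay $0$. The rule at level $h$ plays action $1$ and has $\phi\equiv0$. Set $\vartheta_h=(2(H-h)+1)\epsilon$. Every value of $Q^*$ at level $h$ equals $\vartheta_h\pm\epsilon$, so Assumption 1.1 holds.

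**The Lower Bound.** No state is visited twice, so each action played is the rewarding one with probability $1/A$. The optimal value is $2H\epsilon$. Averaging over the instance proves the theorem.

### 3.2 The Cost of Learning the Bids

**Theorem 3.2.** *Let $T\ge N\ge4$. For every algorithm there is an instance with $H=1$ and $N$ rules that satisfies Assumption 1.1 with $\epsilon=0$ and has*
$$\mathbb E\,\mathrm{Reg}(T)\ge\tfrac1{128}\min\{N^{1/3}T^{2/3},\,N\sqrt T\}.$$

**The Hard Instance.** Set
$$J=\big\lfloor\min\{N/2,(T/N)^{1/3}\}\big\rfloor,\qquad \Delta=\tfrac18\sqrt{NJ/T},$$
so that $J\Delta\le1/8$. The actions are $[N]$, and rule $i$ plays action $i$. The states are pairs $(j,U)$ with $j\in[J]$ and $U\subseteq[N]$. Let $\phi_i(j,U)=-(J-j)\Delta$ if $i\in U$, and $-1$ otherwise.

Draw distinct rules $i_1,\dots,i_J$ uniformly at random. Put $\vartheta_{i_j}=\frac12+(J-j+1)\Delta$, and give all other rules strength $0$. Let $U_j=[N]\setminus\{i_1,\dots,i_{j-1}\}$.

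Rewards are Bernoulli. At $(j,U_j)$, action $i_j$ has mean $\frac12+\Delta$ and all other actions have mean $\frac12$. At every other state $s$, action $i$ has mean $b_i(s,\vartheta_i)$. Phase $j$ presents the state $(j,U_j)$ for $\lfloor T/J\rfloor$ episodes. Any remaining episodes repeat the last of these states.

**The Lower Bound.** One profile explains all $J$ phases, yet each phase is a fresh bandit problem with at least $N/2$ candidate arms. The total regret is therefore of order $J\sqrt{NT/J}$. Appendix A gives the proof.

## 4 Main Algorithm

> **Algorithm 1: Hayek machine with entry at low-water marks**
>
> Set $\tau=\lceil2H\sqrt{N\iota T}\rceil$. For each *scale* $k\in[L]$, set $w_k=2^{-k}/(2H)$. Divide the episodes into consecutive *$k$-blocks* of length $2^k\tau$, the last of which may be incomplete. Start with only the permanent bidders.
>
> Run the auction of Section 2.2 in every episode. Whenever a complete $k$-block ends, do the following for each rule $i$.
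>
> 1. Record the minimum of $\theta_i^t$ over that block as a *$k$-mark* of rule $i$.
> 2. Retire all scale-$k$ bidders of rule $i$.
> 3. Select the $Nk$ smallest $k$-marks of rule $i$, counted with multiplicity. Select all of them if there are fewer.
> 4. For each multiple $z\le1$ of $w_k$ that lies in $(m,\,m+2^{1-k}]$ for some selected mark $m$, create one scale-$k$ bidder with rule $i$, strength $z$ and wealth $\iota/w_k$.

**Overview.** Bidders of all scales compete in the same auction. Coarse bidders are cheap and are replaced often. Fine bidders are expensive and are replaced rarely. The cost of overbidding is bounded by the capital, so the main task is to bound underbidding. The lemmas below are proved in Appendix B.

**Lemma 4.1.** *Every Hayek machine satisfies $\mathrm{Reg}(T)\le C+\sum_{t=1}^Tu_1^t$.*

**Solvency.** A bidder survives as long as its strength leaves a margin over the shortfall at the next level.

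**Lemma 4.2.** *Suppose a bidder of rule $i\in\mathcal I_h$ and strength $z$ enters before episode $t_0$ with wealth $\iota/w$, where $0<w\le1$. Call episode $t$ safe for it if $z+w+u_{h+1}^t\le\theta_i^*$. Given the past, with probability at least $1-e^{-\iota}$, the bidder is solvent in every episode $t$ before its retirement for which $t_0,\dots,t-1$ are all safe.*

Let $c_h=2(H-h+1)$, so $c_{H+1}=0$. For $i\in\mathcal I_h$, define the *anchor* $z_i(w)$ as the largest integer multiple of $w$ that is at most $\theta_i^*-(c_{h+1}+1)w$. Then
$$z_i(w)+w+c_{h+1}w\;\le\;\theta_i^*\;<\;z_i(w)+c_hw.\tag{3}$$
So an episode is safe for a bidder at the anchor whenever $u_{h+1}^t\le c_{h+1}w$.

**Definition 4.3.** Let $E$ be the event that the conclusion of Lemma 4.2 holds, with $w=w_k$, for every scale-$k$ bidder of rule $i$ that is created with strength $z_i(w_k)$, for all $i$ and $k$.

There is at most one such bidder per rule and complete block, and $N\sum_kT/(2^k\tau)\le NT$. Hence $\Pr(E)\ge1-NTe^{-\iota}\ge1-\delta$.

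**Counting Bad Blocks.** Call a $k$-block *bad* if it contains an episode with $u^t>2^{-k}$. The next lemma is the core of the analysis.

**Lemma 4.4.** *On the event $E$, there are at most $Nk$ bad $k$-blocks for every $k\in[L]$.*

Consider a bad block in which the shortfall never exceeds $2^{1-k}$. The deepest rule that underbids in it cannot blame its successors, so its anchor must be missing. The mark it records lies just below that anchor. Marks that are much too low come from bad blocks of the previous scale, and there are too few of them to fill the selection. The anchor is therefore funded in every later block, and each rule is blamed at most once per scale.

Lemmas 4.1 and 4.4, together with a count of the capital, give Theorem 1.3.

**Implications.** The benchmark is close to the optimal value whenever the rules are expressive enough.

**Lemma 4.5.** *Under Assumption 1.1, $V_{\theta^*}(s)\ge V^*(s)-2H\epsilon$ for all $s\in\mathcal S_1$.*

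**Corollary 4.6.** *Let $\psi_1,\dots,\psi_d$ be known features of state–action pairs, with values in $[-1,0]$. Suppose that some $\vartheta\in[0,1]^{H\times d}$ satisfies*
$$\Big|\max_{j\in[d]}\big(\vartheta_{h,j}+\psi_j(s,a)\big)-Q^*(s,a)\Big|\le\epsilon\quad\text{for all }h,\ s\in\mathcal S_h\text{ and }a.$$
*Then Algorithm 1, run with $dH$ rules and without knowledge of $\epsilon$, satisfies with probability at least $1-\delta$*
$$\sum_{t=1}^T\big(V^*(s_1^t)-R_t\big)\le\widetilde O\big(H^{5/2}d^{3/2}\sqrt T\big)+2H\epsilon T.$$

**Remark 4.7.** The market can be opened to outsiders. Suppose they hold total initial wealth $B$, bid in $[0,1]$ within their means, and otherwise behave arbitrarily. They can only raise the winning bid above $V_{\theta^t}$. Lemma 4.2 therefore still holds, and Lemma 4.1 holds with $C+B$ in place of $C$. The bounds of Theorems 1.2 and 1.3 increase by at most $B$.

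## 5 Conclusion

A first-price auction economy with a local entry rule learns its bids in polynomial time with $\sqrt T$ regret. In particular, max-plus realizability of $Q^*$ suffices for efficient online RL.

It remains open whether the minimax rate $N\sqrt T$ can be attained in polynomial time. Our results also take the pool of rules as given, and do not cover the evolutionary search over rules used by Holland and Baum. Enlarging the pool never lowers the benchmark, since a sound profile stays sound when extended by zeros.

## Appendix A: Proofs in Section 3

### A.1 Proof of Theorem 3.2

At the state $(j,U_j)$, the rule $i_l$ with $l\ge j$ bids $\frac12+(j-l+1)\Delta$ under $\vartheta$, and all other rules bid $0$. So $i_j$ bids $\frac12+\Delta$ and every other bid is at most $\frac12$. At all other states, bids equal mean rewards. Thus Assumption 1.1 holds with $\epsilon=0$, the profile $\vartheta$ is sound, and $V_{\theta^*}=V^*$. In particular, every episode has nonnegative expected regret.

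We apply the argument of Auer et al. (2002) to each phase. Condition on $i_1,\dots,i_{j-1}$ and the history before phase $j$. Then $i_j$ is uniform on $U_j$, and $|U_j|\ge N/2\ge2$. Let $n=\lfloor T/J\rfloor$, and let $n_i$ count the plays of action $i$ in the phase. Write $\mathbb E_i$ for expectation when $i_j=i$, and $\mathbb E_0$ for expectation when all means in the phase are $\frac12$.

The KL divergence from $\mathrm{Ber}(\frac12)$ to $\mathrm{Ber}(\frac12+\Delta)$ is $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$. The chain rule and Pinsker's inequality give
$$\mathbb E_in_i\le\mathbb E_0n_i+n\Delta\sqrt{2\,\mathbb E_0n_i}.$$
Average over $i\in U_j$, using $\sum_i\mathbb E_0n_i\le n$ and Jensen's inequality:
$$\frac1{|U_j|}\sum_{i\in U_j}\mathbb E_in_i\le\frac n2+2n\Delta\sqrt{\frac nN}\le\frac{3n}4 .$$
So each phase has expected regret at least $n\Delta/4$. Since $Jn\ge T/2$, the total is at least $T\Delta/8=\sqrt{NJT}/64$. Finally, $J\ge\frac14\min\{N,(T/N)^{1/3}\}$. This proves the bound on average over $i_1,\dots,i_J$, and hence for some fixed choice. ∎

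## Appendix B: Proofs in Section 4

### B.1 Proof of Lemma 4.1

Payments between bidders cancel, so total wealth changes during episode $t$ by $R_t-V_{\theta^t}(s_1^t)$. Every bidder has nonnegative wealth when it retires or the run ends. Therefore
$$\sum_t\big(V_{\theta^t}(s_1^t)-R_t\big)\le C.$$
By (2), $V_{\theta^*}(s_1^t)-V_{\theta^t}(s_1^t)\le u_1^t$. Adding these inequalities proves the lemma. ∎

### B.2 Proof of Lemma 4.2

Let $X_t$ be the bidder's profit in episode $t$. Consider a safe episode, and condition on the history through the auction at step $h$, held at state $s$. If the bidder does not win, or wins with a zero bid, then $X_t\ge0$. Otherwise
$$X_t=r+V_{\theta^t}(s')-z-\phi_i(s).$$
By (2), the soundness of $\theta^*$, and safety,
$$\mathbb E X_t\ge\mathbb E[r+V_{\theta^*}(s')]-u_{h+1}^t-z-\phi_i(s)\ge\theta_i^*-u_{h+1}^t-z\ge w .$$
The variable $X_t$ lies in an interval of length $2$. Hoeffding's lemma gives $\mathbb Ee^{-2wX_t}\le e^{-2w^2+2w^2}=1$, and the same bound is immediate when $X_t\ge0$.

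Safety is determined before each episode. So $\exp(-2w\sum_tX_t)$, started at $t_0$ and stopped before the first unsafe episode or at retirement, is a nonnegative supermartingale with initial value $1$. By Ville's inequality, with probability at least $1-e^{-\iota}$ the cumulative loss stays below $\iota/(2w)$. The wealth then stays at least $\iota/(2w)\ge1$. ∎

### B.3 Proof of Lemma 4.4

Fix a run in $E$. Define $0$-blocks of length $\tau$ in the same way as the others. None is bad, since $u^t\le1$. Let $k\ge1$, and assume that there are at most $N(k-1)$ bad $(k-1)$-blocks. Write $w=w_k$ and $z_i=z_i(w)$.

Call a $k$-block *tainted* if it contains an episode with $u^t>2^{1-k}$. Blocks are nested, so a tainted block contains a bad $(k-1)$-block. Hence at most $N(k-1)$ blocks are tainted. We charge each untainted bad block to a rule, and show that no rule is charged twice.

*The charge.* Take an untainted bad block. Since $2^{-k}=2Hw\ge c_hw$ for all $h$, some level $h$ has $u_h^t>c_hw$ in some episode $t$ of the block. Take the largest such $h$. Choose a rule $i\in\mathcal I_h$ and an episode $t$ in the block with $\theta_i^t<\theta_i^*-c_hw$, and charge the block to $i$. By (3),
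$$0\le\theta_i^t<z_i .\tag{4}$$

*The anchor is absent from this block.* By the maximality of $h$, we have $u_{h+1}^{t'}\le c_{h+1}w$ for every episode $t'$ of the block. This also holds for $h=H$. By (3), every episode of the block is then safe for strength $z_i$. If rule $i$ had a scale-$k$ bidder of that strength, it would have entered at the start of the block and, on $E$, stayed solvent throughout. This contradicts (4).

*The anchor is present in all later blocks.* Suppose a later $k$-block exists. Let $m$ be the mark that rule $i$ records for the charged block. By (4), and because the block is untainted,
$$\theta_i^*-2^{1-k}\le m<z_i .$$
Consider the selection made just before any later $k$-block. Every $k$-mark of rule $i$ below $\theta_i^*-2^{1-k}$ comes from a tainted block, so there are at most $N(k-1)<Nk$ such marks. Hence the smallest recorded mark $m'$ with $m'\ge\theta_i^*-2^{1-k}$ is selected. It satisfies
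$$m'\le m<z_i\le\theta_i^*\le m'+2^{1-k}.$$
So Step 4 creates a bidder of strength $z_i$.

A rule's anchor is absent from any block charged to it and present in every later block. Each rule is therefore charged at most once. The number of bad $k$-blocks is at most $N(k-1)+N=Nk$. ∎

### B.4 Proof of Theorem 1.3

*Population and capital.* An interval $(m,m+2^{1-k}]$ contains $4H$ multiples of $w_k$. So each renewal at scale $k$ creates at most $4kHN^2$ bidders. Summing over $k$ gives the population bound.

Each of these bidders receives $\iota/w_k=2^{k+1}H\iota$, and there are at most $T/(2^k\tau)$ renewals at scale $k$. Thus
$$C\le\sum_{k=1}^L\frac{8kH^2N^2\iota T}{\tau}=\frac{4L(L+1)H^2N^2\iota T}{\tau}.$$

*Shortfall.* Work on $E$. An episode with $u^t\in(2^{-k},2^{1-k}]$ for some $k\in[L]$ lies in a bad $k$-block. By Lemma 4.4, there are at most $Nk\cdot2^k\tau$ such episodes. Hence
$$\sum_tu^t\le2^{-L}T+\sum_{k=1}^L2Nk\tau\le1+L(L+1)N\tau .$$

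Since $2H\sqrt{N\iota T}\le\tau\le3H\sqrt{N\iota T}$, Lemma 4.1 gives
$$\mathrm{Reg}(T)\le1+(2+3)L(L+1)HN^{3/2}\sqrt{\iota T}.\qquad∎$$

### B.5 Proof of Lemma 4.5

For $i\in\mathcal I_h$, set $\theta_i=[\vartheta_i-(2(H-h)+1)\epsilon]_+$. By (2) and Assumption 1.1,
$$V_\theta\ge V^*-2(H-h+1)\epsilon\quad\text{on }\mathcal S_h .$$
This also holds at the terminal state, with $h=H+1$. If $b_i(s,\theta_i)>0$, then $\theta_i>0$, and
$$b_i(s,\theta_i)\le Q^*(s,a_i(s))-2(H-h)\epsilon\le\mathbb E[r+V_\theta(s')\mid s,a_i(s)].$$
So $\theta$ is sound, and $V_{\theta^*}\ge V_\theta\ge V^*-2H\epsilon$ on $\mathcal S_1$. ∎

### B.6 Proof of Corollary 4.6

Let rule $i=(h,j)$ play an action maximizing $\psi_j(s,\cdot)$, with $\phi_i(s)=\max_a\psi_j(s,a)$. Since $Q^*\ge0$, the hypothesis gives $b_i(s,\vartheta_i)\le Q^*(s,a_i(s))+\epsilon$. Also,
$$V_\vartheta(s)\ge\max_{a,j}\big(\vartheta_{h,j}+\psi_j(s,a)\big)\ge V^*(s)-\epsilon .$$
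So Assumption 1.1 holds. Apply Lemma 4.5 and Theorem 1.3 with $N=dH$. ∎

## Appendix C: Additional Proofs

### C.1 Proof of Theorem 1.2

Let $w=(N\iota/(HT))^{1/3}$. If $w>1$, the stated bound exceeds $T$ and is trivial. Otherwise, create one bidder with wealth $\iota/w$ for each rule and each multiple of $w$ in $(0,1]$. Then $C\le N\iota/w^2$.

With probability at least $1-\delta$, the conclusion of Lemma 4.2 holds for the bidders at all positive anchors $z_i(w)$. On this event, we show by backward induction that $u_h^t\le c_hw$ for all $t$. This is trivial for $h=H+1$.

Assume it for $h+1$, and let $i\in\mathcal I_h$. If $z_i(w)\le0$, then $\theta_i^t\ge z_i(w)$ always holds. Otherwise every episode is safe for the anchor by (3), so its bidder stays solvent and again $\theta_i^t\ge z_i(w)$. By (3), $u_h^t\le c_hw$.

Lemma 4.1 now gives
$$\mathrm{Reg}(T)\le N\iota/w^2+2HwT=3(N\iota)^{1/3}(HT)^{2/3}.\qquad∎$$

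### C.2 Proof of Theorem 1.4

*Discretization.* Let $M=HT$ and $\Theta=\{0,1/M,\dots,1\}^N$. For $i\in\mathcal I_h$, put
$$\bar\theta_i=\tfrac1M\big[\lfloor M\theta_i^*\rfloor-(H-h)\big]_+ .$$
Compared with $\theta^*$, every bid at level $h$ that remains positive has fallen by at least $(H-h)/M$. Every price at level $h+1$ has fallen by at most $(H-h)/M$. So $\bar\theta\in\Theta$ is sound, and $V_{\bar\theta}\ge V_{\theta^*}-1/T$.

Let $\Lambda=\ln(|\Theta|/\delta)$, $\kappa=\sqrt{32N\Lambda/T}$ and $\eta=\kappa/(32N)$. We may assume $\kappa\le1$, since otherwise the bound is trivial.

*The algorithm.* Start with weights $W(\theta)=1$ on $\Theta$. In an episode with initial state $s_1$, do the following.

1. Multiply each $W(\theta)$ by $e^{\eta V_\theta(s_1)}$. Let $p$ be the normalized weights.
2. For $\rho\in(0,1]$, let $q(\rho)=\max\{g:p(V_\theta(s_1)\ge g)\ge\rho\}$. Choose $\rho\in[\kappa,1]$ maximizing $q(\rho)-\kappa/\rho$, and call the maximum $G$. It is attained because $q$ is upper semicontinuous. Put $\beta=\kappa/\rho\le1$.
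3. Maximize $\sum_{\theta,i}x_{\theta,i}\theta_i$ over $x\ge0$, subject to $\sum_ix_{\theta,i}\le p_\theta$ and $\sum_\theta x_{\theta,i}=\rho/(2N)$. This program is feasible and bounded. Let $\mu_\theta\ge0$ and $v_i$ be optimal dual variables for the two families of constraints.
4. At each step $h$, follow a highest-bidding rule $i_h$ under the profile $v$. Put
$$Y_h=\sum_{j<h}r_j+V_v(s_h)-1,\qquad D_h=Y_{h+1}-Y_h,\qquad\lambda_h=\tfrac\beta{16}(1+\beta Y_h).$$
5. With $\alpha_{\theta,i}=x_{\theta,i}/p_\theta$, multiply each $W(\theta)$ by $\prod_h(1-\lambda_hD_h)^{-\alpha_{\theta,i_h}}$.

*The dual profile.* Dual feasibility gives $\theta_i\le v_i+\mu_\theta$. By complementary slackness, equality holds when $x_{\theta,i}>0$, and $\mu_\theta=0$ when $\sum_ix_{\theta,i}<p_\theta$. Every rule is assigned positive mass, so $v_i\le1$.

The total assigned mass is $\rho/2$, while the profiles with $V_\theta(s_1)\ge q(\rho)$ have mass at least $\rho$. One of them therefore has $\mu_\theta=0$, and so lies coordinatewise below $v$. Hence $v\in[0,1]^N$ and $V_v(s_1)\ge q(\rho)$. It follows that $|Y_h|\le1$, $|D_h|\le2$ and $0\le\lambda_h\le\beta/8$.

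*Growth of the total weight.* By Jensen's inequality, Step 1 increases $\ln\sum_\theta W(\theta)$ by
$$-\ln\mathbb E_pe^{-\eta V_\theta(s_1)}\le\eta\,\mathbb E_pV_\theta(s_1)=\eta\int_0^1q(y)\,dy .$$
For $y\ge\kappa$ we have $q(y)\le G+\kappa/y$. For $y<\kappa$ we have $q(y)\le1\le G+2$. So this increase is at most $\eta\big(G+2\kappa+\kappa\ln(1/\kappa)\big)$.

For Step 5, the rules $i_1,\dots,i_H$ are distinct, so $\sum_h\alpha_{\theta,i_h}\le1$. By the weighted AM–GM inequality, the total weight is multiplied by at most
$$1+\frac\rho{2N}\sum_h\Big(\frac1{1-\lambda_hD_h}-1\Big)\le1+\frac\rho{2N}\sum_h\big(\lambda_hD_h+2\lambda_h^2D_h^2\big).$$
Here $\frac\rho{2N}\lambda_h=\eta(1+\beta Y_h)$ and $\frac\rho{2N}\cdot2\lambda_h^2\le\eta\beta/2$. With $R$ the episode's total reward, the logarithm of this factor is at most
$$\eta\sum_h\Big(D_h+\frac\beta2\big(Y_{h+1}^2-Y_h^2\big)\Big)\le\eta\Big(R-V_v(s_1)+\frac\beta2\Big)\le\eta(R-G).$$
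Adding the two steps over all episodes, the final weights satisfy
$$\ln\sum_\theta W(\theta)\le\ln|\Theta|+\eta\sum_tR_t+\eta T\kappa\big(2+\ln(1/\kappa)\big).\tag{5}$$

*The weight of $\bar\theta$.* Suppose $\alpha_{\bar\theta,i}>0$ for the winner $i=i_h$, and condition on the history before its action. We claim that $\mathbb ED_h\ge0$. This is clear if the winning bid is zero. Otherwise, (2), dual feasibility and the soundness of $\bar\theta$ give
$$\mathbb E[r_h+V_v(s_{h+1})]\ge\bar\theta_i+\phi_i(s_h)-\mu_{\bar\theta}=v_i+\phi_i(s_h)=V_v(s_h).$$

Since $(1-y)^\alpha\le1-\alpha y$ for $\alpha\in[0,1]$ and $y<1$, the running product of the factors $(1-\lambda_hD_h)^{\alpha_{\bar\theta,i_h}}$ over all steps and episodes is a nonnegative supermartingale. With probability at least $1-\delta$, its final value is at most $1/\delta$. On that event,
$$\ln W(\bar\theta)\ge\eta\sum_tV_{\bar\theta}(s_1^t)-\ln(1/\delta).\tag{6}$$

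Combining (5) and (6), and using $\kappa\ge T^{-1/2}$,
$$\mathrm{Reg}(T)\le1+\frac{32N\Lambda}{\kappa}+T\kappa\big(2+\ln(1/\kappa)\big)\le1+(3+\ln T)\sqrt{32N\Lambda T}.$$
Substituting $\Lambda=N\ln(HT+1)+\ln(1/\delta)$ completes the proof. ∎
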